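# Inference on Distribution Functions under Measurement Error without a Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deconvolution estimator of the distribution function of $X^*$ from two measurements $X^*+\epsilon_1$ and $X^*+\epsilon_2$, with the error distribution estimated from their differences, and ask what happens when the bandwidth is sent to zero. The errors are symmetric, with a positive characteristic function that is ordinary smooth of order $\beta>1/2$ or super smooth. The variable $X^*$ has a bounded density, and all variables have finite means. We show that at a fixed sample size the estimator converges to a bounded function that involves no kernel, ridge or cutoff, and that this function is uniformly consistent. If the ratio of the characteristic functions of $X^*$ and $\epsilon$ is square integrable with a logarithmic weight, the bootstrap band at bandwidth zero has asymptotically exact coverage on compact intervals where the observed density is positive. For Laplace errors its width is optimal under this condition, up to logarithms. Conversely, suppose that $X^*$ is symmetric with a characteristic function of exact order $\omega^{-\gamma}$, where $\gamma<\beta+1/2$. Then the band fails around the center for every bandwidth, and no bandwidth estimates there at a faster rate than zero does.

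## 1. Introduction

This paper examines the role of the bandwidth in inference on the cumulative distribution function (cdf) $F$ of a variable $X^*$ that is seen only through $X=X^*+\epsilon$. For a known error density $f_\epsilon$, kernel estimators of $F$ were analysed by Fan (1991), Hall and Lahiri (2008), and Dattner, Goldenshluger and Juditsky (2011). For an unknown symmetric $f_\epsilon$, Delaigle, Hall and Meister (2008) estimated its Fourier transform from repeated measurements. Adusumilli, Otsu and Whang (hereafter AOW) inserted that estimate into the cdf estimator and established a bootstrap confidence band. Kato and Sasaki (2018) obtained bands for the density. These bands require a bandwidth within a window that depends on unknown smoothness, and AOW leave the theory of their selection rule open.

All the work we know on Fourier deconvolution with an estimated error distribution regularizes the division by the estimated transform. It does so with a bandwidth, a ridge, a threshold or a data-driven cutoff (Neumann, 1997; Johannes, 2009; Kappus and Mabon, 2014; Dattner, Reiß and Trabs, 2016). The closest earlier result is Theorem 3.2 of Delaigle, Hall and Meister (2008). It removes the ridge, provided that the bandwidth excludes all frequencies at which the estimated transform is unreliable.

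We ask what the estimator of AOW does when *every* frequency is included. For a known ordinary smooth $f_\epsilon$, the variance is of order $n^{-1}h^{1-2\beta}$ and explodes as the bandwidth $h$ tends to zero. Estimating $f_\epsilon$ seems to make matters worse, since the estimated transform has zeros. However, that estimate is the square root of an average. Where the true transform is negligible, it is typically of order $n^{-1/4}$, while the numerator is of order $n^{-1/2}$. This suggests that its sampling error can take the place of the bandwidth.

We prove that this is so for two measurements per unit and symmetric errors, under a single decay condition that covers the ordinary and super smooth classes of AOW. There are three contributions.

First, if $X^*$ has a bounded density and a finite mean, the limit $\hat F_0$ of the estimator as $h\to0$ exists at every sample size $n\ge6$. It does not depend on the kernel, and it is consistent uniformly on the real line (Theorem 1).

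Second, if $X^*$ is smoother than the error and the observed density is positive on the interval of interest, the bootstrap band around $\hat F_0$ is asymptotically exact (Theorem 2). For ordinary smooth errors and $|f_{X^*}^{\rm ft}(\omega)|\le C|\omega|^{-\gamma}$, we need $\gamma>\beta+1/2$. AOW need $\gamma>\beta+1$ together with upper and lower bounds on $h$. To our knowledge, this is the first band for this problem that has neither a smoothing parameter nor a rule for selecting one.

Third, the exponent $\beta+1/2$ cannot be lowered by tuning. For symmetric $X^*$ with a transform of exact order $\gamma<\beta+1/2$, no bandwidth gives a valid band around the center, and $h=0$ attains the rate of the best bandwidth (Theorem 3). For Laplace errors, no valid interval is narrower than ours by more than a logarithmic factor, even if it uses the true $f_\epsilon$ (Theorem 4).

Regularization without a tuning parameter is known in other settings, including the mixture maximum likelihood estimator (Polyanskiy and Wu, 2020) and ridgeless regression (Bartlett, Long, Lugosi and Tsigler, 2020). Attenuation by a noisy denominator is familiar in frequency response estimation (Pintelon and Schoukens, 2012). Our proofs do not use those results. The main difficulty is that the Fourier integral defining $\hat F_0$ is not absolutely convergent and has infinitely many singularities. We control it by viewing the reciprocal of the estimated transform as a mixture of transforms of random discrete measures.

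Section 2 gives the setup and main results, Section 3 the two converse results, and Section 4 some applications. Appendices A and B contain the proofs.

## 2. Main results

### 2.1. Setup and estimator

We observe
$$X_{i,j}=X_i^*+\epsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,2,$$
where the $X_i^*$ have density $f_{X^*}$, the $\epsilon_{i,j}$ have density $f_\epsilon$, and all are independent. Put $N=2n$ and $D_i=X_{i,1}-X_{i,2}$. Write $\varphi=f_\epsilon^{\rm ft}$, $\psi=f_{X^*}^{\rm ft}$ and $\xi=\varphi^2$, and define
$$\hat\xi(\omega)=\frac1n\sum_{i=1}^n\cos(\omega D_i),\qquad G(\omega)=|\hat\xi(\omega)|^{-1/2}.$$
The estimator of AOW, normalized by the number of measurements, is
$$\hat F_h(t)=\frac12+\frac1N\sum_{i,j}\hat L_h(t-X_{i,j}),\qquad 
\hat L_h(x)=\frac1\pi\int_0^\infty\frac{\sin(\omega x)}{\omega}K^{\rm ft}(h\omega)G(\omega)\,d\omega. \tag{1}$$
Its bootstrap version $\hat F_h^\#$ keeps $\hat L_h$ fixed and replaces the $X_{i,j}$ by $N$ independent draws from the pooled measurements.

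The kernel $K$ is even with $\int(1+|x|)|K(x)|dx<\infty$. Its transform is supported on $[-1,1]$, is positive on $[-1/2,1/2]$, and satisfies $0\le K^{\rm ft}\le K^{\rm ft}(0)=1$. An example is $K^{\rm ft}(\omega)=(1-\omega^2)_+^3$. Let $K_h=h^{-1}K(\cdot/h)$, let convolution with $K_0$ be the identity, and let $\|\cdot\|$ be the sup-norm over $\mathbb R$.

**Assumption E.** *The density $f_\epsilon$ is even, $E|\epsilon|<\infty$, and $\varphi>0$. There are $\beta>1/2$ and $C_\epsilon$ such that $\varphi(\omega')\le C_\epsilon(\omega/\omega')^\beta\varphi(\omega)$ whenever $1\le\omega\le\omega'$.*

**Assumption C.** *$\|f_{X^*}\|\le M$ and $E|X^*|\le M$.*

The decay condition holds if $\varphi(\omega)\asymp\omega^{-\beta}$ (ordinary smooth errors). It holds for every $\beta$ if $\varphi(\omega)\asymp\omega^{\lambda_0}\exp(-\omega^\lambda/\mu)$ (super smooth errors). Define
$$\omega_n=\min\{\omega>0:\varphi(\omega)=n^{-1/4}\},\qquad g(\omega)=\min\{1/\varphi(\omega),\,n^{1/4}\},$$
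$$r_n=n^{-1/4}\omega_n^{-1/2},\qquad b_n=n^{-1/2}\int_1^\infty|\psi(\omega)|\,g(\omega)^2\,\frac{d\omega}{\omega}.$$
These quantities enter only the analysis.

**Theorem 1.** *Suppose that Assumptions E and C hold.*

*(i) For each $n\ge6$, almost surely there is a bounded càdlàg function $\hat L_0$, not depending on $K$, such that $\hat L_h=\hat L_0*K_h$ for all $h>0$. Define $\hat F_0$ and $\hat F_0^\#$ by using $\hat L_0$ in (1). Then $\hat F_h=\hat F_0*K_h$, and $\hat F_h(t)\to\{\hat F_0(t)+\hat F_0(t-)\}/2$ for every $t$ as $h\to0$.*

*(ii) As $n\to\infty$, $b_n\to0$ and*
$$\|\hat F_0-F\|=O_p(b_n+r_n\log n),\qquad \|\hat F_0^\#-\hat F_0\|=O_p(r_n\log n).$$

**Remark 1.** Let $|\psi(\omega)|\le C\omega^{-\gamma}$. For ordinary smooth errors, $r_n\asymp n^{-(2\beta+1)/(8\beta)}$, and $b_n=O(n^{-\gamma/(4\beta)})$ if $\gamma<2\beta$. For super smooth errors, $\|\hat F_0-F\|=O_p((\log n)^{-\gamma/\lambda})$ for every $\gamma>0$. This is the order obtained with a known $f_\epsilon$ and a tuned bandwidth, yet $\hat F_0$ uses none of $\gamma$, $\lambda$ or $\mu$.

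### 2.2. Bootstrap approximation

Let $\mathcal T$ be a compact interval and $\mathcal T^+$ a fixed open interval containing it. For $h\ge0$, put
$$T_n(h)=\sup_{t\in\mathcal T}|\hat F_h(t)-F(t)|,\qquad T_n^\#(h)=\sup_{t\in\mathcal T}|\hat F_h^\#(t)-\hat F_h(t)|.$$
For $\alpha\in(0,1)$, let $\hat c_\alpha(h)$ be the $(1-\alpha)$-quantile of $T_n^\#(h)$ given the data.

**Assumption S.** *(i) $\int_0^\infty|\psi/\varphi|^2\log^2(e/\varphi)\,d\omega\le M$. (ii) The density $f_X$ of $X_{i,j}$ is at least $1/M$ on $\mathcal T^+$.*

For ordinary smooth errors, part (i) holds for some $M$ if $|\psi(\omega)|\le C\omega^{-\gamma}$ with $\gamma>\beta+1/2$. The same exponent appears in Delaigle, Hall and Meister (2008), as a condition for estimation of $f_\epsilon$ to be negligible at the optimal bandwidth. For super smooth errors, part (i) follows from Assumption SS (iv) of AOW.

**Theorem 2.** *Suppose that Assumptions E, C and S hold. Then $\hat c_\alpha(0)=O_p(r_n\log n)$ and*
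$$P\{|\hat F_0(t)-F(t)|\le\hat c_\alpha(0)\text{ for all }t\in\mathcal T\}\to1-\alpha,$$
*uniformly over the distributions of $X^*$ that satisfy Assumptions C and S with a given $M$. More generally, $P\{T_n(h)\le\hat c_\alpha(h)\}\to1-\alpha$ for every nonrandom $h=h_n\ge0$ such that $h\omega_n\le1/4$ and $\|F*K_h-F\|=o(r_n/\sqrt{\log n})$.*

**Remark 2.** Every sequence with $0\le h\le n^{-1/2}$ meets the last two conditions, so the band can be computed from the finite integral in (1). For ordinary smooth errors, AOW require $h\gg n^{-1/(4\beta+1)}$, whereas $1/\omega_n\asymp n^{-1/(4\beta)}$. Theorem 2 therefore concerns bandwidths below their entire window.

**Remark 3.** The bootstrap holds $G$ fixed, although $G$ is not consistent for $1/\varphi$ at the frequencies that drive the variance. This works because $G$ depends only on the errors. Conditionally on the errors, the $X_i^*$ supply the randomness that the bootstrap imitates.

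## 3. Sharpness of the results

We first consider the other side of the exponent $\beta+1/2$.

**Theorem 3.** *Suppose that Assumptions E and C hold, that $0$ is interior to $\mathcal T$, and that $\psi$ is real with $\psi(\omega)\asymp\omega^{-\gamma}$ as $\omega\to\infty$, where $0<\gamma<\beta+1/2$. Then*
$$P\{T_n(h)\le\hat c_\alpha(h)\text{ for some }h\ge0\}\to0.$$
*Moreover, $T_n(0)=O_p(\omega_n^{-\gamma})$ and $\omega_n^{-\gamma}/\inf_{h\ge0}T_n(h)=O_p(1)$.*

**Remark 4.** The theorem covers data-driven bandwidths, and for super smooth errors it applies to every $\gamma$. For ordinary smooth errors, within the family of Theorem 3 and under Assumption S (ii), Theorems 2 and 3 together say that if any bandwidth gives a valid band, then zero does. The boundary case $\gamma=\beta+1/2$ is not covered.

We next consider the width. For Laplace errors, the band in Theorem 2 has width $O_p(n^{-5/16}\log n)$.

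**Theorem 4.** *Let $f_\epsilon(x)=e^{-|x|}/2$, $t_0\in\mathcal T$ and $\alpha<1/3$, and let $M$ be sufficiently large. Let $I_n$ be any interval, computed from the data and possibly from $f_\epsilon$, that covers $F(t_0)$ with probability at least $1-\alpha-o(1)$ uniformly under Assumptions C and S. There is $c>0$ such that, when $X^*$ is standard normal,*
$$\liminf_{n\to\infty}P\{|I_n|\ge c\,n^{-5/16}(\log n)^{-3/8}\}\ge1-3\alpha.$$

**Remark 5.** A tuned band can be narrower if more smoothness than Assumption S is known in advance. Without such knowledge, Theorem 4 shows that it cannot be, beyond logarithms, even at an analytic density. The argument is of the type used by Low (1997). We do not claim optimality of the width for other error distributions.

## 4. Applications

Under the assumptions of Theorem 2, two procedures without a bandwidth follow at once.

**4.1. Quantiles.** Let $Q(u)$ be the $u$-quantile of $X^*$, so that $F(Q(u))=u$. With probability at least $1-\alpha-o(1)$, the sets $\{t\in\mathcal T:|\hat F_0(t)-u|\le\hat c_\alpha(0)\}$ contain $Q(u)$ for all $u$ with $Q(u)\in\mathcal T$.

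**4.2. Stochastic dominance.** Let a second sample on $Y^*$ satisfy the same assumptions, possibly with another error distribution. Reject the hypothesis that $F_{X^*}\le F_{Y^*}$ on $\mathcal T$ when
$$\sup_{t\in\mathcal T}\{\hat F_{X^*,0}(t)-\hat F_{Y^*,0}(t)\}>\hat c^X_{\alpha/2}(0)+\hat c^Y_{\alpha/2}(0).$$
By the union bound, the asymptotic size is at most $\alpha$. Both critical values tend to zero, so the test is consistent against fixed alternatives.

## Appendix A. Proofs of theorems

**Notation.** Constants $c,C$ depend only on $f_\epsilon$, $M$, $K$, $\mathcal T$ and $\mathcal T^+$, except in A.3, where they may also depend on $\psi$. The proofs of Theorems 1 and 2 hold along any sequence of distributions of $X^*$ satisfying the assumptions, which gives uniformity. The symbols $O_p$ and $o_p$ refer to the joint law of the data and the resample. Let $\mathcal E$ be the $\sigma$-field of the errors, and put
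$$\hat\varphi(\omega)=\frac1N\sum_{i,j}e^{\mathrm i\omega\epsilon_{i,j}},\qquad \hat\phi(\omega)=\frac1N\sum_{i,j}e^{\mathrm i\omega X_{i,j}},\qquad \sigma_n^2=nr_n^2=\frac{\sqrt n}{\omega_n}.$$

For large $n$, Assumption E gives $\omega_n\le Cn^{1/(4\beta)}$. It also gives $g(\omega)\le Cn^{1/4}(\omega/\omega_n)^\beta$ on $[1,\omega_n]$ and $g\ge cn^{1/4}$ on $[\omega_n,\infty)$. Hence, with $\eta=1/2-1/(4\beta)>0$,
$$\int_1^\infty g^2\omega^{-2}d\omega\le C\sigma_n^2,\qquad cn^\eta\le\sigma_n^2\le\sqrt n. \tag{2}$$

**A decomposition of $G$.** Choose $c_0$ so that $|x|^{-1/2}=c_0\int_0^\infty U^{-1/2}e^{-U^2x^2/2}dU$. Put $U_{-1}=0$, and for $k\ge0$ put $U_k=2^kn^3$ and
$$H_k(x)=c_0\int_{U_{k-1}}^{U_k}U^{-1/2}e^{-U^2x^2/2}dU,\qquad G_k=H_k(\hat\xi).$$
Then $G_k\ge0$ and $G=\sum_kG_k$. We have $H_k(x)=\int e^{\mathrm iux}\pi_k(u)du$, where $\pi_k$ is the corresponding mixture of $N(0,U^2)$ densities. Direct integration gives
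$$\pi_0(u)\le C|u|^{-1/2},\qquad \pi_k(u)\le CU_k^{-1/2}\ \ (k\ge1),\qquad \int(1+|u|)\pi_k(u)du\le CU_k^{3/2}. \tag{3}$$

The function $\hat\xi$ is the transform of a discrete probability measure. Expanding the exponential shows that $e^{\mathrm iu\hat\xi}$ is the transform of a discrete complex measure $\mu_u$ of total variation at most $e^{|u|}$. Therefore $\nu_k=\int\mu_u\pi_k(u)du$ is a finite symmetric measure with transform $G_k$. Let $L_k(x)=\nu_k(-\infty,x]-\nu_k(\mathbb R)/2$, and write
$$\mathcal S[a](x)=\frac1\pi\int_0^\infty\frac{\sin(\omega x)}{\omega}a(\omega)\,d\omega.$$
By Fourier inversion, $L_k*W=\mathcal S[W^{\rm ft}G_k]$ for even integrable $W$ with compactly supported transform.

Fix an even Schwartz function $V$ such that $0\le V^{\rm ft}\le1$, $V^{\rm ft}=1$ on $[-1,1]$, and $V^{\rm ft}=0$ outside $[-2,2]$. Let $V_R=RV(R\,\cdot)$, $R_k=U_k^{24}$ and $\chi_k=V^{\rm ft}(\cdot/R_k)-V^{\rm ft}$. Thus $0\le\chi_k\le1$, with support in $1\le|\omega|\le2R_k$. Define
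$$A_{\rm low}=\mathcal S[V^{\rm ft}G],\qquad A_k=\mathcal S[\chi_kG_k],\qquad B_k=L_k-L_k*V_{R_k},$$
$$\mathcal R=B_0+\sum_{k\ge1}(A_k+B_k),\qquad \hat L_0=A_{\rm low}+A_0+\mathcal R. \tag{4}$$

### A.1. Proof of Theorem 1

*Part (i).* The function $G$ is smooth near zero with $G(0)=1$, and it is almost surely locally integrable by Lemma 1. Hence $\int_0^2|G-1|\omega^{-1}d\omega<\infty$, and $A_{\rm low}=\mathcal S[V^{\rm ft}]+\mathcal S[V^{\rm ft}(G-1)]$ is bounded and continuous. The same is true of $A_0$. By Lemma 3, the series in (4) converges uniformly, so $\hat L_0$ is bounded and càdlàg.

Since $A_k+B_k=L_k-L_k*V$,
$$(A_k+B_k)*K_h=\mathcal S[K^{\rm ft}(h\,\cdot)(1-V^{\rm ft})G_k].$$
Summing over $k$ by dominated convergence and adding $A_{\rm low}*K_h$ gives $\hat L_0*K_h=\hat L_h$. The limit as $h\to0$ follows because $K$ is even and integrates to one.

*Part (ii).* Since $\|\psi\|_2^2\le2\pi M$, the Cauchy–Schwarz inequality and dominated convergence give $b_n\to0$. For a function $f$, put $\mathbb P_Nf(t)=N^{-1}\sum_{i,j}f(t-X_{i,j})$, and define $\mathbb P_N^\#f$ from the resample. Let
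$$\bar A=E[\mathbb P_NA_0\mid\mathcal E],\qquad Z=\mathbb P_NA_0-\bar A,\qquad Z^\#=(\mathbb P_N^\#-\mathbb P_N)A_0.$$
Then
$$\hat F_0=\tfrac12+\mathbb P_NA_{\rm low}+\bar A+Z+\mathbb P_N\mathcal R. \tag{5}$$
We first show that
$$\|\hat F_0-F-Z\|=O_p(b_n+n^{-1/2}),\qquad \|\hat F_0^\#-\hat F_0-Z^\#\|=O_p(n^{-1/2}). \tag{6}$$

Lemma 3 gives $\|\mathbb P_N\mathcal R\|=O_p(n^{-3/4})$. The resampling counts are independent of the data and have maximum $O_p(\log n)$. Conditioning on them, Lemma 3 also gives $\|\mathbb P_N^\#\mathcal R\|=O_p(n^{-3/4}\log n)$.

Next, split the inversion formula
$$F(t)=\frac12+\frac1\pi\int_0^\infty{\rm Im}\{e^{\mathrm i\omega t}\overline{\psi(\omega)}\}\frac{d\omega}{\omega}$$
using the weights $V^{\rm ft}$ and $1-V^{\rm ft}$. The first part differs from $\mathbb P_NA_{\rm low}$ by at most $\int_0^2|\hat\phi G-\psi|\omega^{-1}d\omega$. We have $\sup_{[0,2]}G=O_p(1)$ by the uniform law of large numbers, and
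$$|\hat\phi G-\psi|\le G|\hat\phi-\psi\varphi|+G|\hat\xi-\xi|/\varphi.$$
Since $1-\cos x\le|x|$, both $E|\hat\phi-\psi\varphi|^2$ and $E|\hat\xi-\xi|^2$ are at most $C\omega/n$. The integral is therefore $O_p(n^{-1/2})$. In the same way, $E^\#|\hat\phi^\#-\hat\phi|^2\le2\omega N^{-2}\sum_{i,j}|X_{i,j}|$ gives $\|(\mathbb P_N^\#-\mathbb P_N)A_{\rm low}\|=O_p(n^{-1/2})$.

Finally,
$$\bar A(t)=\frac1\pi\int_0^\infty{\rm Im}\{e^{\mathrm i\omega t}\overline{\psi\hat\varphi}\}\,\chi_0G_0\,\frac{d\omega}{\omega}. \tag{7}$$
This differs from the second part of $F$ by at most
$$\int_1^\infty|\psi|\,\big\{|\hat\varphi G-1|+(G-G_0)+\mathbb I\{\omega>R_0\}\big\}\frac{d\omega}{\omega}.$$
By Lemma 1, and because $R_0>\omega_n$, the term in braces has expectation at most $Cg^2/\sqrt n$. This proves (6).

It remains to bound $Z$ and $Z^\#$. Lemma 1, Plancherel's identity and (2) give
$$\|A_0\|\le\int_1^{2R_0}G\,\frac{d\omega}{\omega}=O_p(n^{1/4}\log n),\qquad \|A_0\|_2^2=O_p(\sigma_n^2\log n). \tag{8}$$
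Given $\mathcal E$, the function $A_0$ is fixed, and for each $j$ the $X_{i,j}$ are independent with densities bounded by $M$. Lemma 4 yields $\|Z\|=O_p(r_n\log n)$. Applied to $A_0^2$, it also yields
$$\|\mathbb P_NA_0^2\|\le M\|A_0\|_2^2+O_p(\log^2n)=O_p(\sigma_n^2\log n).$$
A third application, conditionally on the data, gives $\|Z^\#\|=O_p(r_n\log n)$. ∎

### A.2. Proof of Theorem 2

The order of $\hat c_\alpha(0)$ follows from Theorem 1 and Markov's inequality. We prove the coverage statement for general $h$.

*Step 1: bias.* By the Cauchy–Schwarz inequality and Assumption S (i),
$$nb_n^2\le M\int_1^\infty\frac{g^2}{\omega^2\log^2(e/\varphi)}\,d\omega\le C\Big(n^{\eta/2}+\frac{\sigma_n^2}{\log^2n}\Big).$$
The last inequality splits the integral according to whether $\varphi\ge n^{-\eta/4}$. Thus $b_n\le Cr_n/\log n$.

Put $\ell=A_0*K_h$, $Z_h=Z*K_h$ and $Z_h^\#=Z^\#*K_h$. We can write $\ell(x)=\int e^{\mathrm i\omega x}a(\omega)d\omega$ with $|a|\le G\,\mathbb I\{1\le|\omega|\le2R_0\}/|\omega|$. The bounds in (8) hold for $\ell$. By Lemma 1 and Assumption S (i),
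$$\int|a|=O_p(n^{1/4}\log n),\qquad \int|a|\varphi=O_p(\log n),\qquad \int|a\psi|=O_p(1). \tag{9}$$

Take a grid $\mathcal T_n\subset\mathcal T$ with mesh at most $1/(nR_0)$ and $p\asymp n^{73}$ points. Since $\|\ell'\|\le2R_0\int|a|$, restriction to this grid changes the suprema of $|Z_h|$ and $|Z_h^\#|$ by $O_p(n^{-3/4}\log n)$. Convolving (6) with $K_h$ therefore gives
$$T_n(h)=\max_{\mathcal T_n}|Z_h|+o_p\Big(\frac{r_n}{\sqrt{\log n}}\Big),\qquad 
T_n^\#(h)=\max_{\mathcal T_n}|Z_h^\#|+o_p\Big(\frac{r_n}{\sqrt{\log n}}\Big). \tag{10}$$

*Step 2: covariances.* Define the $\mathcal E$-measurable quantities
$$\bar f(x)=\frac1N\sum_{i,j}f_{X^*}(x-\epsilon_{i,j}),\qquad \Gamma(s,t)=\int\ell(s-x)\ell(t-x)\bar f(x)\,dx.$$
Let $\Sigma$ be the covariance of $\sqrt NZ_h$ given $\mathcal E$, and let $\hat\Sigma$ be that of $\sqrt NZ_h^\#$ given the data. We claim that
$$\max_{s,t\in\mathcal T_n}\big\{|\Sigma(s,t)-\Gamma(s,t)|+|\hat\Sigma(s,t)-\Gamma(s,t)|\big\}=O_p(\log^3n). \tag{11}$$

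The difference $\Sigma-\Gamma$ consists of products of conditional means and of cross terms within units. Each conditional mean is bounded by $\int|a\psi|=O_p(1)$. For the cross terms,
$$\Big|\frac1n\sum_iE[\ell(s-X_{i,1})\ell(t-X_{i,2})\mid\mathcal E]\Big|\le\iint|a(\omega)a(\omega')|\,\Big|\frac1n\sum_ie^{\mathrm i\omega\epsilon_{i,1}+\mathrm i\omega'\epsilon_{i,2}}\Big|\,d\omega\,d\omega'.$$
The last average equals $\varphi(\omega)\varphi(\omega')+O_p(\sqrt{\log n/n})$ uniformly on $[-2R_0,2R_0]^2$. This follows from Hoeffding's inequality on a grid of mesh $1/n$, since its Lipschitz constant is $O_p(1)$. By (9), the cross terms are $O_p(\log^3n)$.

For $\hat\Sigma$, apply Bernstein's inequality given $\mathcal E$, separately for $j=1,2$, with a union bound over $\mathcal T_n^2$. The average $N^{-1}\sum_{i,j}\ell(s-X_{i,j})\ell(t-X_{i,j})$ then differs from $\Gamma(s,t)$ by
$$O_p\Big(\|\ell\|\,\|\ell\|_2\sqrt{\frac{\log n}{n}}+\|\ell\|^2\frac{\log n}{n}\Big)=O_p(\log^2n).$$
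Also, $\|\mathbb P_N\ell\|\le\int|a\psi|+\|Z_h\|=O_p(1)$. This proves (11).

*Step 3: a lower bound on the variance.* Let $\underline\sigma^2=\min_{\mathcal T_n}\Gamma(t,t)$. We show that
$$\sigma_n/\underline\sigma=O_p(1). \tag{12}$$
Since $\|\psi\|_1\le\|\psi/\varphi\|_2\|\varphi\|_2\le C$, we have $\|\bar f-f_X\|\le\int|\psi||\hat\varphi-\varphi|=o_p(1)$. Thus, with probability approaching one,
$$\underline\sigma^2\ge c\int_0^{1/\omega_n}\ell^2\ge c\,\omega_n\Big(\int_0^{1/\omega_n}\ell\Big)^2.$$
The integrand in the next display is nonnegative, and $h\omega_n\le1/4$, so
$$\int_0^{1/\omega_n}\ell=\frac1\pi\int_0^\infty\frac{1-\cos(\omega/\omega_n)}{\omega^2}K^{\rm ft}(h\omega)\chi_0G_0\,d\omega\ge\frac{c}{\omega_n^2}\int_{\omega_n}^{2\omega_n}G_0\,d\omega.$$

On $[\omega_n,2\omega_n]$ we have $E|\hat\xi|\le C/\sqrt n$. Fix $\Lambda\ge1$. With probability at least $1-C/\Lambda$, the bound $|\hat\xi|\le2\Lambda/\sqrt n$ holds on at least half of this interval. There $G_0\ge c\Lambda^{-1/2}n^{1/4}$, because $H_0(x)\ge c\min\{|x|^{-1/2},U_0^{1/2}\}$. Hence $\underline\sigma^2\ge c\sigma_n^2/\Lambda$, which proves (12).

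*Step 4: Gaussian approximation.* We use three published bounds.

- **(G1)** Let $Y_1,\dots,Y_m\in\mathbb R^p$ be independent and centered, with coordinates bounded by $B\ge1$ and average coordinate variances in $[1/2,v]$, where $v\ge1$. On rectangles, the law of $m^{-1/2}\sum Y_i$ is within $C\{B^2v^2\log^7(pm)/m\}^{1/6}$ of the normal law with the same mean and covariance (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
- **(G2)** Suppose that two centered normal laws have covariance entries within $\Delta$, and that one has all variances at least one. On rectangles they differ by at most $C(\Delta\log^2p)^{1/3}$ (ibid., Remark 4.1; see Chernozhukov, Chetverikov, Kato and Koike, 2022, Proposition 2.1, for a sharper form).
- **(G3)** If a centered normal vector $Y$ has all variances at least one, then $P\{x<\max_k|Y_k|\le x+s\}\le Cs\sqrt{\log p}$ (Nazarov's inequality; Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1).

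Let $J_n$ be the cdf, given $\mathcal E$, of $N^{-1/2}\max_{\mathcal T_n}|Y|$, where $Y\sim N(0,\Gamma)$. Apply (G1) to $\sqrt NZ_h/\underline\sigma$ given $\mathcal E$, with the $n$ units as summands. Apply it also to $\sqrt NZ_h^\#/\underline\sigma$ given the data, with the $N$ draws as summands. By (2), (8), (11) and (12), we may take
$$B=O_p(n^{1/4}\log n),\qquad v=O_p(\log n),\qquad \Delta=O_p(n^{-\eta}\log^3n),$$
and the variances exceed $1/2$ with probability approaching one. The bounds in (G1) and (G2) are thus $o_p(1)$.

After multiplication by $\sqrt N/\underline\sigma$, the remainders in (10) are $o_p(1/\sqrt{\log n})$, so (G3) absorbs them. Therefore
$$\sup_x|P\{T_n(h)\le x\mid\mathcal E\}-J_n(x)|+\sup_x|P^\#\{T_n^\#(h)\le x\}-J_n(x)|=o_p(1).$$
For any small $s>0$, with probability approaching one, $\hat c_\alpha(h)$ lies between $J_n^{-1}(1-\alpha-s)$ and $J_n^{-1}(1-\alpha+s)$. These quantiles are $\mathcal E$-measurable and $J_n$ is continuous. The coverage is therefore within $s+o(1)$ of $1-\alpha$. ∎

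### A.3. Proof of Theorem 3

Since $\gamma<\beta+1/2<2\beta$, the bounds preceding (2) give $b_n\le C\omega_n^{-\gamma}$ and $r_n\log n=o(\omega_n^{-\gamma})$. Theorem 1 then gives $T_n(0)=O_p(\omega_n^{-\gamma})$. Also, $T_n^\#(h)\le\|K\|_1\|\hat F_0^\#-\hat F_0\|$ for all $h$, so $\sup_h\hat c_\alpha(h)=o_p(\omega_n^{-\gamma})$. It suffices to prove the lower bound on $\inf_hT_n(h)$.

Take a nonzero odd Schwartz function $\zeta$ whose sine transform, on $(0,\infty)$, is nonnegative and supported in $[1,2]$. Fix $\Lambda\ge1$, and put $\Omega=\Lambda\omega_n$ and $\zeta_\Omega=\Omega\zeta(\Omega\,\cdot)$. The inversion formula gives $\int F\zeta_\Omega\ge c_1\Omega^{-\gamma}$ for some $c_1>0$.

Convolve (5) with $K_h$ and integrate against $\zeta_\Omega$. The first two terms vanish because $\Omega\ge2$. By (7), uniformly in $h\ge0$,
$$\Big|\int\hat F_h\zeta_\Omega\Big|\le C\int_\Omega^{2\Omega}|\psi\hat\varphi|\,G\,\frac{d\omega}{\omega}+O_p(r_n\log n).$$
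On $[\Omega,2\Omega]$, Hölder's inequality and Lemma 1 give
$$E[|\hat\varphi|G]\le C(\varphi+n^{-1/2})n^{1/4}\le C(\Lambda^{-\beta}+n^{-1/4}).$$
Hence, with probability at least $1-C\Lambda^{-\beta}-o(1)$, we have $|\int(\hat F_h-F)\zeta_\Omega|\ge c_1\Omega^{-\gamma}/2$ for all $h$.

The part of this integral outside $\mathcal T$ is $o_p(\Omega^{-\gamma})$ uniformly in $h$, since $\sup_h\|\hat F_h\|=O_p(1)$ and $\zeta$ decays rapidly. The part inside $\mathcal T$ is at most $\|\zeta\|_1T_n(h)$. Thus $\inf_hT_n(h)\ge c\Lambda^{-\gamma}\omega_n^{-\gamma}$ with probability at least $1-C\Lambda^{-\beta}-o(1)$. Since $\Lambda$ is arbitrary, the claim follows. ∎

### A.4. Proof of Theorem 4

Let $f_0$ be the standard normal density. Take a smooth $\zeta$ supported in $(-1,1)$ with $\zeta'(0)=1$. Let $\Omega>1$ solve $\Omega^8\log^2\Omega=n$, and for $s\in(0,1]$ put
$$\Phi(x)=s\sqrt{\Omega/n}\,\zeta(\Omega(x-t_0)),\qquad f_1=f_0+\Phi''.$$
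Since $\|\Phi''\|\to0$, $f_1$ is a density for large $n$. The contribution of $\Phi''$ to the integral in Assumption S (i) is at most $Cn^{-1}\Omega^8\log^2\Omega=C$. Hence both densities satisfy Assumptions C and S for large $M$. Their cdfs differ at $t_0$ by
$$\Phi'(t_0)=s\,\Omega^{3/2}n^{-1/2}\asymp s\,n^{-5/16}(\log n)^{-3/8}.$$

The density of a pair $y=(y_1,y_2)$ of measurements is $p_k(y)=\int f_kq_y$, where $q_y(x)=e^{-|y_1-x|-|y_2-x|}/4$. The second derivative of $q_y$ is a function bounded by $4q_y$ plus atoms of mass $-2q_y(y_j)$ at $y_1$ and $y_2$. For $|x-t_0|\le1$ we have $q_y(x)\asymp w(y)=e^{-|y_1|-|y_2|}$. Therefore $p_0\ge cw$, and integration by parts gives
$$|p_1(y)-p_0(y)|\le Cw(y)\{|\Phi(y_1)|+|\Phi(y_2)|+\|\Phi\|_1\}.$$
It follows that $\int(p_1-p_0)^2/p_0\le C\|\Phi\|_2^2\le Cs^2/n$. For small $s$, the laws of the two samples are within $\alpha$ in total variation. Under $f_0$, the interval $I_n$ then contains both values of $F(t_0)$ with probability at least $1-3\alpha-o(1)$. ∎

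## Appendix B. Lemmas

### B.1. The estimated transform

**Lemma 1.** *Under Assumption E, for $n\ge6$ and $\omega\ge1$,*
$$EG^{3/2}\le Cg^{3/2},\qquad EG_0^2\le Cg^2\log n,\qquad E|\hat\varphi G-1|\le Cg^2/\sqrt n,$$
*and $EG_k\le C\sqrt n\,U_k^{-1/2}$ for $k\ge1$. For any $\omega_0>0$, the same bounds hold on $\omega\ge\omega_0$, with constants depending on $\omega_0$.*

*Proof.* The Fourier coefficients of $\omega D_1$ modulo $2\pi$ are $\xi(m\omega)$, $m\in\mathbb Z$, and their sum is bounded uniformly in $\omega\ge\omega_0$. Hence $\cos(\omega D_1)$ has a density at most $C(1-y^2)^{-1/2}$, which lies in $L^{3/2}$. By Young's inequality, a sum of three independent copies has a density bounded by $C$.

A sum of $m$ independent variables with densities bounded by $C$ has a density bounded by $C\sqrt{2/m}$ (Rudelson and Vershynin, 2015, Theorem 1.2). Splitting the sample in halves, we can thus write $\hat\xi$ as a sum of two independent variables, each with a density bounded by $C\sqrt n$. If their sum equals $x$, one of them is at least $|x-\xi|/2$ from its mean. Hoeffding's inequality in the convolution formula shows that the density of $\hat\xi$ is at most
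$$C\sqrt n\exp\{-cn(x-\xi)^2\}. \tag{13}$$

The bound $C\sqrt n$ alone gives $EG^{3/2}\le Cn^{3/8}$ and $Ee^{-U^2\hat\xi^2/2}\le C\sqrt n/U$. The latter proves the claim for $G_k$. Since $G_0^2\le C\min\{|\hat\xi|^{-1},U_0\}$, it also gives $EG_0^2\le C\sqrt n\log n$. On $|x|<\xi/2$, the bound (13) is at most $C/\xi$. Splitting at $|x|=\xi/2$ therefore gives $EG^{3/2}\le C\xi^{-3/4}$ and $EG_0^2\le C\xi^{-1}\log n$. The first two claims follow.

The $L^3(P)$ norms of $\hat\varphi-\varphi$ and $\hat\xi-\xi$ are at most $C/\sqrt n$. By Hölder's inequality, $E[|\hat\varphi-\varphi|G]\le Cg/\sqrt n$. Also,
$$E|\varphi G-1|\le\min\big\{1+\varphi EG,\ E[G|\hat\xi-\xi|]/\varphi\big\}\le C\min\{1,\ g/(\varphi\sqrt n)\}\le Cg^2/\sqrt n.$$
Since $g\ge1$, the third claim follows. ∎

### B.2. The high frequencies

For a finite complex measure $\mu$ and $d>0$, define
$${\rm osc}_d(\mu)=\sup_{0<t-s\le d}|\mu(s,t]|,\qquad {\rm at}(\mu)=\sup_x|\mu\{x\}|,\qquad Q_d(\mu)=\int|\mu(t-d,t]|^2\,|\mu(t,t+d]|^2\,dt.$$
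The next lemma is the dyadic argument of Chentsov and Billingsley (see Billingsley, 1999, Section 10), averaged over the position of the grid.

**Lemma 2.** *With $d_j=2^{-j}d$,*
$${\rm osc}_d(\mu)\le3\,{\rm at}(\mu)+6\sum_{j\ge1}\{Q_{d_j}(\mu)/d_j\}^{1/4}.$$

*Proof.* For $y\in[0,d)$, call the half-open cells of the grid $y+d_j\mathbb Z$ the cells of level $j$. Put
$$e_j=\sup_{t\in y+d_j\mathbb Z}\min\{|\mu(t-d_j,t]|,\ |\mu(t,t+d_j]|\}.$$
Bounding the supremum by a sum shows that the average of $e_j^4$ over $y$ is at most $Q_{d_j}(\mu)/d_j$. We can therefore fix $y$ such that $e_*=\sum_{j\ge1}e_j$ is at most the sum in the statement.

Start from a cell $I$ of level zero and repeatedly keep the half whose measure has the larger modulus. The nested cells intersect in at most one point, so $|\mu(I)|\le{\rm at}(\mu)+e_*$.

For $I=(x,z]$, let $\theta(I)=\sup_{t\in I}\min\{|\mu(x,t]|,|\mu(t,z]|\}$. Suppose that $I$ has level $j-1$ and halves $I_1=(x,x']$ and $I_2$. For $t\in I_1$, either $|\mu(x,t]|\le\theta(I_1)$ or $|\mu(t,x']|\le\theta(I_1)$. In the second case,
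$$|\mu(x,t]|\le\theta(I_1)+|\mu(I_1)|,\qquad |\mu(t,z]|\le\theta(I_1)+|\mu(I_2)|.$$
The case $t\in I_2$ is symmetric, so $\theta(I)\le\max\{\theta(I_1),\theta(I_2)\}+e_j$.

For any cell, $\theta$ is at most the total variation of $\mu$ on the cell after its largest atom is removed. This tends to zero uniformly as the level grows. Hence $\theta(I)\le e_*$ at level zero, and each initial segment of such a cell has measure of modulus at most ${\rm at}(\mu)+2e_*$. An interval of length at most $d$ is a signed combination of at most three initial segments. ∎

**Lemma 3.** *Suppose that Assumptions E and C hold and $n\ge6$. Then $\sum_{k\ge1}(\|A_k\|+\|B_k\|)<\infty$ almost surely. For $j\in\{1,2\}$ and nonrandom $w_i\in[-1,1]$,*
$$E\Big\|\sum_{i=1}^nw_i\mathcal R(\cdot-X_{i,j})\Big\|\le Cn^{1/4}.$$

*Proof. Step 1: one convolution.* Let $\mu$ be fixed with $|\mu^{\rm ft}|\le1$, and let $\kappa=\sum_mb_m\delta_{Y_m}$ with nonrandom summable $b_m$. Suppose that each $Y_m-Y_{m'}$, $m\ne m'$, has a density bounded by $C$. We claim that
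$$EQ_d(\mu*\kappa)\le\Big(\sum_m|b_m|^4\Big)Q_d(\mu)+C\Big(\sum_m|b_m|\Big)^4d^{3/2}. \tag{14}$$

Put $z(t)=\mu(t-d,t]$. Then $|z^{\rm ft}(\omega)|\le\min\{d,2/|\omega|\}$, so $\|z\|_2^2\le Cd$ and $\|z\|_4^4\le Cd$ by the Hausdorff–Young inequality. Expand $Q_d(\mu*\kappa)$ as a sum over four indices. The terms with all indices equal give the first term in (14).

Every other term involves four translates of $z$, two of which carry different indices $m$ and $m'$. For any constant $x$,
$$E\int|z(t-Y_m)|^2|z(t+x-Y_{m'})|^2dt\le C\|z\|_2^4.$$
Apply the Cauchy–Schwarz inequality to these two factors and the remaining two. The expected integral is at most $C\|z\|_2^2\|z\|_4^2\le Cd^{3/2}$, which proves (14).

*Step 2: iteration.* By the Jacobi–Anger expansion in the Bessel functions $J_m$,
$$\mu_u=\kappa_1*\dots*\kappa_n,\qquad \kappa_l=\sum_{m\in\mathbb Z}\mathrm i^mJ_m(u/n)\,\delta_{mD_l}.$$
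Each $\kappa_l^{\rm ft}$ has modulus one. The identities $\sum_mJ_m(v)^2=1$ and $\sum_mm^2J_m(v)^2=v^2/2$ give $\sum_mJ_m(u/n)^4\le1$ and $\sum_m|J_m(u/n)|\le C(1+|u|)$. The density of $D_l$ is bounded because $\xi$ is integrable. Starting from $Q_d(\delta_0)=0$ and applying (14) $n$ times,
$$EQ_d(\mu_u)\le Cn(1+|u|)^4d^{3/2}.$$
Now let $\kappa=\sum_iw_i\delta_{X_{i,j}}$. Given $\mathcal E$, the measure $\mu_u$ is fixed and $X_{i,j}-X_{i',j}$ has a density bounded by $M$. One more application of (14) gives
$$EQ_d(\mu_u*\kappa)\le Cn^4(1+|u|)^4d^{3/2}. \tag{15}$$

*Step 3: atoms.* Almost surely the points $X_{i,j}+\sum_lm_lD_l$, for $1\le i\le n$ and $m\in\mathbb Z^n$, are distinct. Hence ${\rm at}(\mu_u*\kappa)\le\rho(u/n)^n$, where $\rho(v)=\max_m|J_m(v)|$. The power series gives $\rho(v)\le1-v^2/5$ for $|v|\le1$. Landau's (2000) bound gives $\rho(v)\le0.8|v|^{-1/3}$ for $|v|\ge1$. Consequently,
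$$\int\rho(u/n)^n|u|^{-1/2}du\le Cn^{1/4},\qquad \int\rho(u/n)^ndu\le C\sqrt n. \tag{16}$$

*Step 4: conclusion.* Lemma 2 and (15) give
$$E\,{\rm osc}_d(\mu_u*\kappa)\le3\rho(u/n)^n+Cn(1+|u|)d^{1/8}.$$
Take $d=1/R_k=U_k^{-24}$ and integrate against $\pi_k$. By (3), the second term contributes at most $CnU_k^{-3/2}\le CU_k^{-1/2}$. By (3) and (16), $E\,{\rm osc}_{1/R_k}(\nu_k*\kappa)$ is then at most $Cn^{1/4}$ for $k=0$ and at most $C\sqrt n\,U_k^{-1/2}$ for $k\ge1$. The definition of $B_k$ gives
$$\Big\|\sum_iw_iB_k(\cdot-X_{i,j})\Big\|\le{\rm osc}_{1/R_k}(\nu_k*\kappa)\int(1+|y|)|V(y)|\,dy.$$
Finally, Lemma 1 gives $E\|A_k\|\le C\sqrt n\,U_k^{-1/2}\log U_k$ for $k\ge1$, so $n\sum_{k\ge1}E\|A_k\|\le C\log n$. Taking $w=(1,0,\dots,0)$ proves the first assertion, and summing over $k$ proves the second. ∎

### B.3. A maximal inequality

**Lemma 4.** *Let $f\in L^2$ be nonrandom with transform supported in $[-R,R]$, where $R=4R_0$. Let $Y_1,\dots,Y_m$ be independent, with $n\le m\le2n$. Put $v(t)=m^{-1}\sum_iEf(t-Y_i)^2$, and suppose that $\|v\|\le\bar v$ and $\|f\|_2^2\le\bar v$. Then $W=m^{-1}\sum_i\{f(\cdot-Y_i)-Ef(\cdot-Y_i)\}$ satisfies*
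$$E\|W\|\le C\Big(\sqrt{\frac{\bar v\log n}{n}}+\|f\|\frac{\log n}{n}\Big).$$

*Proof.* Let $q=2+\log n$. Since $W=W*V_R$, Hölder's inequality gives $\|W\|\le CR^{1/q}\|W\|_q\le C\|W\|_q$. Rosenthal's inequality, with the constants of Pinelis (1994), gives
$$E|W(t)|^q\le C^q\Big\{\Big(\frac{q\,v(t)}{m}\Big)^{q/2}+\Big(\frac qm\Big)^q\sum_iE|f(t-Y_i)|^q\Big\}.$$
Integrate over $t$. Since $\int v=\|f\|_2^2$, we have $\int v^{q/2}\le\bar v^{q/2}$. The sum integrates to $m\|f\|_q^q\le m(\|f\|+\sqrt{\bar v})^q$. Taking $q$-th roots completes the proof. ∎

## References

Adusumilli, K., Otsu, T. and Y.-J. Whang. Inference on distribution functions under measurement error, SIER Working Paper No. 108. Journal version, with D. Kurisu: *Journal of Econometrics*, 215 (2020), 131–164.

Bartlett, P. L., Long, P. M., Lugosi, G. and A. Tsigler (2020) Benign overfitting in linear regression, *Proceedings of the National Academy of Sciences*, 117, 30063–30070.

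Billingsley, P. (1999) *Convergence of Probability Measures*, 2nd edition, Wiley.

Chernozhukov, V., Chetverikov, D. and K. Kato (2017) Central limit theorems and bootstrap in high dimensions, *Annals of Probability*, 45, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K. and Y. Koike (2022) Improved central limit theorem and bootstrap approximations in high dimensions, *Annals of Statistics*, 50, 2562–2586.

Dattner, I., Goldenshluger, A. and A. Juditsky (2011) On deconvolution of distribution functions, *Annals of Statistics*, 39, 2477–2501.

Dattner, I., Reiß, M. and M. Trabs (2016) Adaptive quantile estimation in deconvolution with unknown error distribution, *Bernoulli*, 22, 143–192.

Delaigle, A., Hall, P. and A. Meister (2008) On deconvolution with repeated measurements, *Annals of Statistics*, 36, 665–685.

Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems, *Annals of Statistics*, 19, 1257–1272.

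Hall, P. and S. N. Lahiri (2008) Estimation of distributions, moments and quantiles in deconvolution problems, *Annals of Statistics*, 36, 2110–2134.

Johannes, J. (2009) Deconvolution with unknown error distribution, *Annals of Statistics*, 37, 2301–2323.

Kappus, J. and G. Mabon (2014) Adaptive density estimation in deconvolution problems with unknown error distribution, *Electronic Journal of Statistics*, 8, 2879–2904.

Kato, K. and Y. Sasaki (2018) Uniform confidence bands in deconvolution with unknown error distribution, *Journal of Econometrics*, 207, 129–161.

Landau, L. J. (2000) Bessel functions: monotonicity and bounds, *Journal of the London Mathematical Society*, 61, 197–215.

Low, M. G. (1997) On nonparametric confidence intervals, *Annals of Statistics*, 25, 2547–2554.

Neumann, M. H. (1997) On the effect of estimating the error density in nonparametric deconvolution, *Journal of Nonparametric Statistics*, 7, 307–330.

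Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces, *Annals of Probability*, 22, 1679–1706.

Pintelon, R. and J. Schoukens (2012) *System Identification: A Frequency Domain Approach*, 2nd edition, Wiley.

Polyanskiy, Y. and Y. Wu (2020) Self-regularizing property of nonparametric maximum likelihood estimator in mixture models, arXiv:2008.08244.

Rudelson, M. and R. Vershynin (2015) Small ball probabilities for linear images of high-dimensional distributions, *International Mathematics Research Notices*, 2015(19), 9594–9617.
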